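# A GROUP INVARIANCE THEOREM FOR GRAPH RECOGNITION NETWORKS WITH ONE HIDDEN LAYER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper asks whether any discriminating power is lost when symmetry is imposed on a network which recognises graphs. For perceptrons the Group Invariance Theorem says that none is. We prove that this statement survives one hidden layer, at quasi-polynomial cost. If a property of $n$ vertex graphs is computed by an unconstrained network with one hidden layer, whose output weights total at most $s$ times the margin, then it is computed by a Symmetry Network of size $\exp(O(\log^{14} ns))$. The hidden weights may be arbitrary reals. More generally, a Symmetry Network of quasi-polynomial size approximates the average of any such network over all $n!$ relabellings. A polynomial bound is impossible, and with two hidden layers the cost of symmetry can be exponential.

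**Key words.** feedforward neural network, Symmetry Network, Group Invariance Theorem, threshold circuit, discriminability, colour refinement.

**AMS(MOS) subject classifications.** 05C60, 60C05, 68Q06, 68T07.

**Abbreviated title.** Group Invariance with One Hidden Layer.

## 1 Introduction

The Group Invariance Theorem of Minsky and Papert [17] has two halves. Symmetric weights give an invariant function, and an invariant function computed by a perceptron can be computed with symmetric weights. Shawe-Taylor [21] carried the first half over to multi-layer networks, introduced Symmetry Networks, and asked which graphs they can distinguish. The second half is the one that would justify the method, since it says that the constraint costs nothing. Its proof averages the weights over the group. With a hidden layer we must average whole nodes instead, and for graphs on $n$ vertices this multiplies the size by $n!$.

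It is now known that symmetry can be expensive. Anderson and Dawar [3] and Dawar and Wilsenach [8] bound the power of symmetric circuits by that of the Weisfeiler–Leman test, so that the graphs of Cai, Fürer and Immerman [6] give exponential lower bounds. Positive results have started from stronger hypotheses. Agrawal and Ostrowski [2] classify shallow rectifier networks whose output is exactly invariant on all real inputs. Bhattacharyya [5] symmetrises a network of any depth cheaply, provided its function is already known to be invariant under colour refinement. Neither applies when we know only that the classification of graphs is invariant, with the hidden nodes free to exploit the numbering of the vertices. Lower bounds for particular functions in this setting go back to Hajnal *et al.* [14], but we know of no earlier subexponential bound on the cost of symmetry.

We show that for one hidden layer the cost is quasi-polynomial (Theorem 3.1 and Corollary 3.1). The reason is a statement about a single node. Whatever its weights, its mean activation on a randomly relabelled graph is determined, up to inverse polynomial error, by colour refinement after fixing polylogarithmically many vertices. Section 7 shows that the cost cannot be made polynomial, and that the theorem fails with two hidden layers. The Symmetry Network we construct has many layers.

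From Gopalan, Kane and Meka [13] we take the passage from threshold nodes to characteristic functions, and the division into a high variance case, where there is cancellation, and a low variance case, where there is a short expansion. Their variables are independent. The edges of a relabelled graph are not, and here high variance need not produce cancellation. Our main step is to show that when cancellation fails, a suitable measure of variance can be halved by fixing a few vertices and changing the representation of the weights. We also use Babai's idea of splitting a graph with random vertices [4], and decoupling as in the quadratic Littlewood–Offord problem [7].

## 2 Notation and Definitions

We use the feedforward networks of [21]. The *size* of a network is its number of nodes. Let $L=\{1,\dots,n\}$, $n\ge2$, be the set of *labels*. A graph on $L$ is presented as a $0,1$ vector $x$ indexed by the unordered pairs of labels. A *Symmetry Network* is a network on whose nodes $S_n$ acts by weight preserving automorphisms, extending the action on the inputs and fixing the output nodes. Logarithms are to base 2.

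A *shallow network of norm $s$* is a function
$$g(x)=\sum_i c_i\,f_i(\mathbf w_i\cdot x+b_i),\qquad \sum_i|c_i|\le s,$$
where each $f_i:\mathbb R\to[0,1]$ is monotonic, possibly constant. Thus $g$ is the net input to the output node of a network with one hidden layer. No symmetry is assumed, and the $\mathbf w_i$, the $b_i$ and the number of hidden nodes are unrestricted. We say that $g$ *separates* two sets of graphs if $g\ge1$ on one and $g\le-1$ on the other. For example, a majority of $s$ arbitrary threshold nodes gives a separation of norm $O(s)$.

Let $G$ be a graph with vertex set $V$, $|V|=n$, and adjacency matrix $A$. A *labelling* is a bijection $\lambda:V\to L$, and it produces a graph $\lambda G$ on $L$. Labellings are chosen uniformly at random, and we put $\bar g(G)=\mathbb E\,g(\lambda G)$.

Let $S=(s_1,\dots,s_j)$ be a tuple of vertices, called *pivots*. *Colour refinement* first colours each vertex $u$ with the least $i$ such that $s_i=u$, or with 0 if there is none. In each round the signature of a vertex is its colour together with its number of neighbours of each colour. Its new colour is the number of vertices with a lexicographically smaller signature. After $n$ rounds the colour classes form a partition $\mathcal P(S)$ which is *equitable*: the number of neighbours of $u$ in a given class depends only on the class of $u$. The *table* of $S$ lists these numbers and the class sizes, in order of colour, and names the class of each pivot.

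If $S$ is an initial segment of $S'$, every partition met in the run for $S$ is at least as coarse as $\mathcal P(S')$. That run can therefore be replayed on the table of $S'$. This gives, in polynomial time, the table of $S$ and the inclusions between the two sets of classes.

The *$k$-census* of $G$ is the multiset of tables of all $S\in V^k$ (compare [20]). It determines the $j$-census for $j\le k$. The following is a standard construction, see [19, 3].

**Proposition 2.1** *For $k\ge1$ there is a Symmetry Network of $n^{O(k)}$ threshold nodes which outputs the $k$-census as a sorted list.*

**Proof:** For each round, nodes indexed by $(S,u)$ hold the colour of $u$. Nodes indexed by $(S,u,v)$ test whether $v$ is a neighbour of $u$ of a given colour, and threshold nodes count these to obtain the signature. Copies of one comparison circuit, indexed by $(S,u,v)$, followed by another count, give the new colour. The bits of the table are disjunctions over vertices of such counts, and are held in nodes indexed by $S$ alone. Comparing tables and counting tells each $S$ which positions of the sorted list its table occupies. A disjunction over $S$ gives each output bit. The group acts by permuting the indices. ∎

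We shall use three inequalities.

**(T)** (Talagrand [22, Theorem 5.1]) Let $\mathcal A,\mathcal B$ be sets of labellings. Suppose that for each $\lambda\in\mathcal B$ there is a non-zero vector $\alpha\ge0$ with $\sum_{u:\lambda u\ne\lambda'u}\alpha_u\ge d\|\alpha\|_2$ for all $\lambda'\in\mathcal A$. Then $\Pr(\mathcal A)\Pr(\mathcal B)\le\exp(-d^2/16)$.

**(F)** (Finner [11]) Let $F_i\ge0$ be functions of independent variables, and let $x_i>0$. Suppose that for each variable the sum of the $x_i$ over the functions depending on it is at most 1. Then $\mathbb E\prod F_i\le\prod(\mathbb E F_i^{1/x_i})^{x_i}$.

**(U)** (Giné, Latała and Zinn [12, Section 3], with decoupling [9]) Let $\xi_u$ be independent. For $u\ne v$ let $h_{uv}(a,b)=h_{vu}(b,a)$ be bounded, with mean zero in each argument when the other is fixed. Then for $r\ge2$
$$\Big\|\sum_{u\ne v}h_{uv}(\xi_u,\xi_v)\Big\|_r=O\big(r^{1/2}A_1+rA_2+r^{3/2}A_3+r^2A_4\big).$$
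Here $A_1^2=\sum\mathbb E h_{uv}^2$, $A_3^2=\sup_{u,a}\sum_v\mathbb E h_{uv}(a,\xi_v)^2$ and $A_4=\sup|h_{uv}|$. The quantity $A_2$ is the $L_2$ operator norm of the array $(h_{uv})$, and is at most the spectral norm of the matrix $(\|h_{uv}\|_2)$.

## 3 Networks with One Hidden Layer

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $g$ be a shallow network of norm $s\ge1$, let $0<\varepsilon<1$, and put $k=\lceil C\log^{13}(ns/\varepsilon)\rceil$.*

*(i) If $G$ and $H$ have the same $k$-census then $|\bar g(G)-\bar g(H)|\le\varepsilon$.*

*(ii) There is a Symmetry Network of $n^{O(k)}$ threshold nodes which, on every graph $G$, outputs the binary digits of a number within $\varepsilon$ of $\bar g(G)$.*

**Corollary 3.1** *If two sets of graphs, each closed under isomorphism, are separated by a shallow network of norm $s$, then they are separated by a Symmetry Network of $\exp(O(\log^{14}ns))$ threshold nodes.*

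**Proof:** The function $\bar g$ also separates the two sets. Take $\varepsilon=1/2$ and output the sign. ∎

The theorem will follow from a statement about characteristic functions. Write $e(z)=\exp(2\pi\mathrm iz)$. Let $\theta(a,b)$ be a symmetric real function on $L\times L$ with zero diagonal, and define
$$Z(G)=\mathbb E\;e\Big(\sum_{uv\in E(G)}\theta(\lambda u,\lambda v)\Big).$$
We call the sum inside the brackets the *phase*.

**Theorem 3.2** *Let $0<\varepsilon<1$, $\ell=\lceil\log(n/\varepsilon)\rceil+\ell_0$ and $k=\ell^{13}$, where $\ell_0$ is a sufficiently large absolute integer constant.*

*(i) If $G$ and $H$ have the same $k$-census then $|Z(G)-Z(H)|\le2\varepsilon$.*

*(ii) For rational $\theta$ there is a probabilistic algorithm which, given $\theta$ and the $k$-census of $G$, finds $Z(G)$ to within $2\varepsilon$ with probability at least $3/4$. Its running time is polynomial in $n^k$ and the length of $\theta$.*

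**Proof of Theorem 3.1 from Theorem 3.2:** Since $f_i(z)=\int_0^1 1[f_i(z)>y]\,dy$, the function $g$ is a linear combination of threshold functions whose coefficients have total absolute value at most $s$. On $0,1$ inputs a threshold function has the form $1[\mathbf w\cdot x-b\ge0]$ with integer weights and $|\mathbf w\cdot x-b|<M/2$, where $\log M=n^{O(1)}$ [18]. The Fourier coefficients of an interval in $\mathbb Z_M$ have total absolute value $O(\log M)$. Hence
$$g(x)=\sum_\theta\hat g_\theta\,e(\theta\cdot x),\qquad\sum_\theta|\hat g_\theta|\le\Gamma=s\,n^{O(1)},\tag{1}$$
where the entries of each $\theta$ are multiples of $1/M$ in $[0,1)$. Averaging over labellings and using Theorem 3.2 with $\varepsilon/(8\Gamma)$ in place of $\varepsilon$ gives (i).

For (ii), sample $O(n^2\Gamma^2/\varepsilon^2)$ terms of (1) with probabilities proportional to $|\hat g_\theta|$. Hoeffding's inequality [16] and a union bound over graphs show that some sample gives a sum of this length which is within $\varepsilon/2$ of $g$ everywhere, with coefficients still totalling at most $\Gamma$. Apply the algorithm to each term. Repeat it and take medians of the real and imaginary parts, until the total failure probability is below $2^{-n^2}$. One choice of the random bits then works for all graphs, as in [1]. This gives a Boolean circuit of size $n^{O(k)}$ which reads the census. Attach it to the network of Proposition 2.1, with $S_n$ fixing all the new nodes. ∎

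Sections 4 to 6 prove Theorem 3.2. If $n\le k$ the census contains an adjacency matrix of $G$ and the theorem is immediate. We therefore assume $n>k$, so that both $\ell$ and $n$ exceed any absolute constant we need. We fix
$$K=\ell^2,\qquad p=\ell^3,\qquad t=\ell^{12},\qquad\eta=\ell^{-4},\qquad\delta=\ell^{-10},$$
and note that $\delta K=\eta^2$. For real $z$, $\|z\|$ is the distance to the nearest integer.

## 4 Frames

Given pivots $S$, we define the *residual graph* $R$ on $V$ block by block. For each pair of classes of $\mathcal P(S)$, possibly equal, $R$ agrees with $G$ between them if $G$ has density at most $1/2$ there. Otherwise it agrees with the complement of $G$. Write $R(u)$ for the set of $R$-neighbours of $u$. Equitability gives the following properties.

**(R1)** A vertex $v$ has at most $|P\setminus\{v\}|/2$ $R$-neighbours in a class $P$, and the number depends only on $P$ and the class of $v$. A vertex in a singleton class has no $R$-neighbours.

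**(R2)** If $u,u'$ are in the same class and $v\ne u,u'$, then $A_{uv}-A_{u'v}=\pm(R_{uv}-R_{u'v})$.

**(R3)** Adding pivots does not increase the number of $R$-neighbours of a vertex in any class of the old partition.

For (R3), note that this number is the smaller of the numbers of neighbours and non-neighbours, and that a sum of minima is at most the minimum of the sums.

A *frame* consists of pivots $S$, an *offset* $\phi:L\to\mathbb R$, and a set $\mathcal H\subseteq V\times L$ which is a union of sets $P\times\{a\}$ with $P\in\mathcal P(S)$. A label $a$ is *heavy* for $u$ if $(u,a)\in\mathcal H$, and *light* otherwise. We put $h=|\mathcal H|/n$.

For $a\ne b$ let $w(a,b)\in[-\frac12,\frac12)$ be congruent to $\theta(a,b)-\phi(a)-\phi(b)$ modulo 1, and let $w(a,a)=0$. Put $W_{uv}(a,b)=w(a,b)^2$ if $uv\in R$, $a$ is light for $u$ and $b$ is light for $v$. Otherwise put $W_{uv}(a,b)=0$. With $a,b$ uniform in $L$, define
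$$\sigma(u,a)=\sum_v\mathbb E_bW_{uv}(a,b),\qquad\sigma(u)=\mathbb E_a\sigma(u,a),\qquad\mu=\sum_u\sigma(u).$$
The number $\mu$ is our measure of variance. The value $\sigma(u,a)$ depends on $u$ only through its class. It does not increase when heavy pairs are added, nor, by (R3), when pivots are added.

For $m>0$ a frame is *$m$-clean* if $\mu\le m$ and, for all $u$ and $a$,
$$\sigma(u,a)\le\delta m,\qquad\sum_{v\in R(u)}\sigma(v)\le\delta m,\qquad|R(u)|\le\delta n.$$

**Proposition 4.1** *A frame with $\mu\le m$ can be made $m$-clean by increasing $h$ by at most $1/\delta$ and adding at most $8\ell/\delta$ pivots.*

**Proof:** Declare heavy every pair with $\sigma(u,a)>\delta m$. There are at most $n/\delta$ such pairs.

Next give each vertex the mass $\nu(v)=\sigma(v)+m/n$, so that the total mass is at most $2m$. Let $\Delta(u,u')$ be the set of $v\ne u,u'$ adjacent to exactly one of $u,u'$. Choose $8\ell/\delta$ new pivots independently, in proportion to $\nu$. A set of mass greater than $\delta m/2$ is missed with probability at most $\exp(-2\ell)<n^{-2}$. So for some choice we have $\nu(\Delta(u,u'))\le\delta m/2$ whenever $u,u'$ lie in the same new class.

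Let $u$ lie in a new class $P$ with $|P|\ge2$, and let $R$ be the new residual graph. By (R1) and (R2), each $v\in R(u)$ belongs to $\Delta(u,u')$ for at least half of the vertices $u'\in P\setminus\{u\}$. Averaging over $u'$ gives $\nu(R(u))\le\delta m$. Since $\sigma$ has not increased, this implies the last two conditions. ∎

A large value of $\mu$ may be due merely to a poor offset. To detect this we put
$$\Box(a,a';b,b')=\theta(a,b)-\theta(a,b')-\theta(a',b)+\theta(a',b').$$
For four distinct labels, this is unchanged modulo 1 when $\theta$ is replaced by $w$. Define
$$\beta=\sum_{(u,v):\,uv\in R}\mathbb E\Big[\|\Box(a,a';b,b')\|^2\;1[a,a'\text{ light for }u;\ b,b'\text{ light for }v]\Big],$$
where $(a,a',b,b')$ is a random quadruple of distinct labels.

**Proposition 4.2** *Any frame can be changed into one with variance $\mu'\le12\beta$, by replacing the offset, increasing $h$ by at most 3 and adding at most $9h$ pivots.*

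**Proof:** Choose three distinct *anchors* $x,y,z\in L$ at random. Let $U$ be the set of vertices for which some anchor is heavy, so that $\mathbb E|U|\le3h$. Add $U$ to the pivots, make the anchors heavy for every vertex, and take the offset
$$\phi'(a)=\theta(a,y)-\tfrac12\big(\theta(x,y)-\theta(x,z)+\theta(y,z)\big).$$
For distinct labels $a,b$ other than the anchors,
$$w'(a,b)\equiv\Box(a,x;b,y)+\Box(x,y;b,z)\pmod1,$$
so that $w'(a,b)^2\le2\|\Box(a,x;b,y)\|^2+2\|\Box(x,y;b,z)\|^2$.

The contribution of a residual edge to $\mu'$ depends only on the old classes of its ends. The set $U$ is a union of old classes, and its vertices now have no residual edges. By (R3), $\mu'$ is at most the corresponding sum over the old residual edges with both ends outside $U$. For the ends of these edges all three anchors were light in the old frame. Hence each of the two boxes contributes at most $2\beta$ to the expectation, and $\mathbb E\mu'\le4\beta$. By Markov's inequality, some choice of anchors has both $\mu'\le12\beta$ and $|U|\le9h$. ∎

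## 5 Cancellation

We next show that if changing the offset does not help, then $Z(G)$ is negligible. We begin with bilinear phases in independent bits.

Let $\mathcal D$ be a set of matrix positions, and let $q$ be a non-negative matrix supported on $\mathcal D$. Write $r_i$ for its row sums, $c_j$ for its column sums and $Q$ for its total, and put $\omega=\sum_{(i,j)\in\mathcal D}r_ic_j$. Since $c_j\ge q_{ij}$ and $r_i\ge q_{ij}$,
$$\sum_ir_i^2\le\omega,\qquad\sum_jc_j^2\le\omega.\tag{2}$$
We call $q$ *$\kappa$-spread* if $Q\ge\kappa$ and $\omega\le Q^2/\kappa$.

**Proposition 5.1** *Let $J$ be a real matrix supported on $\mathcal D$, and suppose that some $\kappa$-spread matrix satisfies $q_{ij}\le\|J_{ij}\|^2$. Then for independent uniform bits $y_i,z_j\in\{0,1\}$ and any real functions $F_1,F_2$,*
$$\Big|\mathbb E\,e\Big(\sum J_{ij}y_iz_j+F_1(y)+F_2(z)\Big)\Big|\le\exp(-\kappa/800).$$

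**Proof:** Put $\Lambda=2Q/\kappa\ge2$. Let $\mathcal C$ be the set of columns $j$ with $\sum_{i:(i,j)\in\mathcal D}r_i\le\Lambda$. The other columns have total weight at most $\omega/\Lambda\le Q/2$. Fix their bits, absorbing their terms into $F_1$ and $F_2$. By the Cauchy–Schwarz inequality in $y$, the squared modulus of the remaining expectation is at most
$$\mathbb E\prod_i|\cos\pi Y_i|,\qquad Y_i=\sum_{j\in\mathcal C}J_{ij}(z_j-z_j'),\tag{3}$$
where $z'$ is an independent copy of $z$.

Put $x_i=\Lambda^{-1}\sum_{j\in\mathcal C}q_{ij}$ and discard the rows with $x_i=0$. These exponents satisfy the hypothesis of (F), and $\sum x_i\ge\kappa/4$.

Fix a row and let $\tau^2=\sum_{j\in\mathcal C}\|J_{ij}\|^2$, so that $x_i\le\min(1,\tau^2)$. Take $M=1$ if $\tau\ge1/4$, and $M=\lfloor1/(2\tau)\rfloor$ otherwise. In both cases $M^2\le1/x_i$ and $\sum_{j\in\mathcal C}\|MJ_{ij}\|^2\ge1/16$. Using $|\cos\pi z|\le\exp(-\pi^2\|z\|^2/2)$ we obtain
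$$\mathbb E\cos2\pi MY_i=\prod_{j\in\mathcal C}\cos^2\pi MJ_{ij}\le\exp(-\pi^2/16)<0.6.$$
Let $\xi=\min(1,\|Y_i\|^2/x_i)$. Since $1-\cos2\pi MY_i\le20\xi$, we have $\mathbb E\xi\ge1/50$. Also $|\cos\pi Y_i|^{1/x_i}\le1-\xi/2$, and this has mean at most $1-1/100$. By (F), expression (3) is at most $\exp(-\kappa/400)$. ∎

**Proposition 5.2** *If $G$ has an $m$-clean frame with $m\ge K$ and $\beta\ge m/24$, then $|Z(G)|\le\varepsilon$.*

**Proof:** We choose disjoint pairs of vertices and consider the effect of exchanging the labels within them.

*The pairs.* In each class take a random maximum set of disjoint ordered pairs of vertices, and let $\mathcal M_1$ be their union. Independently take such a set $\mathcal M_2$ in the whole of $V$. Within a set of size $d\ge2$, a given ordered pair is chosen with probability between $1/(3(d-1))$ and $1/(2(d-1))$. Make each pair of $\mathcal M_1$ a *row*, independently with probability $1/2$. The *columns* are the pairs of $\mathcal M_2$ which meet no row.

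For a row $i=(u,u')$ and a column $j=(v,v')$, put
$$D_{ij}=A_{uv}-A_{u'v}-A_{uv'}+A_{u'v'},\qquad J_{ij}=D_{ij}\,\Box(\lambda u,\lambda u';\lambda v,\lambda v'),$$
and let $\mathcal D$ be the support of $D$. Exchange the labels in row $i$ when $y_i=1$, and those in column $j$ when $z_j=1$. The phase then has the form $\sum J_{ij}y_iz_j+F_1(y)+F_2(z)$.

Call $(i,j)$ *simple* if $uv\in R$ and none of $u'v,uv',u'v'$ is in $R$. In that case $D_{ij}=\pm1$ by (R2). Put $q_{ij}=\|J_{ij}\|^2$ if $(i,j)$ is simple, $\lambda u,\lambda u'$ are light for $u$, and $\lambda v,\lambda v'$ are light for $v$. Otherwise put $q_{ij}=0$. We estimate the means of $Q$ and $\omega$, over both the pairs and $\lambda$.

*The mean of $Q$.* Let $uv\in R$, with $u$ in the class $P$. A simple position is obtained from at least $(|P|-1)/2$ choices of $u'$, by (R1), and then from at least $n-3-2\delta n\ge n/2$ choices of $v'$. Each choice occurs as a row and a column with probability at least $\frac1{3(|P|-1)}\cdot\frac1{3n}\cdot\frac18$. Hence
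$$\mathbb EQ\ge\beta/288\ge c_1m$$
for an absolute constant $c_1>0$.

*The mean of $\omega$.* Expressing the box in terms of $w$ gives
$$q_{ij}\le\bar q_{ij}:=4\sum_{x\in\{u,u'\}}\ \sum_{y\in\{v,v'\}}W_{uv}(\lambda x,\lambda y).$$
The mean of a non-negative function of the labels of at most eight vertices is at most twice its mean under independent uniform labels. With independent labels, and given the labels in row $i$, the mean of $\sum_j\bar q_{ij}$ is at most $8\sigma(u,\lambda u)+8\sigma(u,\lambda u')$. This bound is at most $16\delta m$ and has mean $16\sigma(u)$. The same holds for columns.

Expand $\omega$ as the sum of $q_{ij'}q_{i'j}$ over $(i,j)\in\mathcal D$ and all $i',j'$. Write $u_i$ and $v_j$ for the first vertices of row $i$ and column $j$. There are three kinds of term.

- Those with $i'=i$ and $j'=j$ total at most $Q$, which has mean $O(m)$.
- In those with exactly one of these equalities, the two factors $\bar q$ are independent given the labels of the common row or column. They contribute $O(\delta m^2)$.
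- In the rest the two factors $\bar q$ are independent. They contribute $O\big(\sum_{(i,j)\in\mathcal D}\sigma(u_i)\sigma(v_j)\big)$.

To bound the last sum, fix $i=(u,u')\in\mathcal M_1$. By (R2), $D_{ij}\ne0$ requires $v$ or $v'$ to lie in $R(u)\cup R(u')$. The pairs $(v,v')\in\mathcal M_2$ with $v$ in this set have total $\sigma(v)$ at most $2\delta m$. Those with $v'$ in this set have expected total at most $2\delta m$, because the set has at most $2\delta n$ elements. The last sum therefore has mean $O(\delta m^2)$. As $\delta\le1/K$ and $m\ge K$, we conclude that
$$\mathbb E\omega\le C_1m^2/K$$
for an absolute constant $C_1$.

*Some labellings give a spread matrix.* The variable $Q-c_1K\omega/(2C_1m)$ is at most $n^2$ and has mean at least $c_1m/2$. Fix the rows and columns so that its mean over $\lambda$ is at least this large. It is then at least $c_1m/4$ on a set $\mathcal B$ of labellings with $\Pr(\mathcal B)\ge c_1m/(4n^2)\ge n^{-2}$. On $\mathcal B$ we have $Q\ge c_1m/4$ and
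$$\omega\le\frac{2C_1mQ}{c_1K}\le\frac{8C_1Q^2}{c_1^2K}.$$
So on $\mathcal B$ the matrix $q$ is $\kappa$-spread, where $\kappa=c_2K$ for an absolute constant $c_2>0$.

*Nearly all labellings do.* Let $\mathcal A$ be the set of labellings for which no $(\kappa/4)$-spread matrix lies entrywise below $(\|J_{ij}\|^2)$. Given $\lambda\in\mathcal B$, put $\alpha_x=r_i$ for $x$ in row $i$, $\alpha_x=c_j$ for $x$ in column $j$, and $\alpha_x=0$ elsewhere. By (2), $\|\alpha\|_2^2\le4Q^2/\kappa$.

Suppose that $\lambda'$ differs from $\lambda$ on a set of $\alpha$-weight at most $Q/2$. Set to zero the rows and columns of $q$ which meet this set. The total remains at least $Q/2$ and $\omega$ does not increase, so the result is $(\kappa/4)$-spread. The entries of $J$ in the surviving positions are the same for $\lambda'$ as for $\lambda$. Hence $\lambda'\notin\mathcal A$. We may therefore apply (T) with $d=\sqrt\kappa/4$, to obtain $\Pr(\mathcal A)\le n^2\exp(-\kappa/256)$.

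Random exchanges leave a uniform labelling uniform. Proposition 5.1 now gives
$$|Z(G)|\le n^2\exp(-\kappa/256)+\exp(-\kappa/3200).$$
This is at most $\varepsilon$, since $\kappa=c_2\ell^2$ and $n/\varepsilon\le2^\ell$. ∎

Call a frame *tame* if $|S|\le70\ell^{12}$, $h\le3\ell^{11}$, $\mu\le K$ and, for all $u$ and $a$,
$$\sigma(u,a)\le\eta^2,\qquad\sum_{v\in R(u)}\sigma(v)\le\eta^2.$$

**Corollary 5.1** *If $|Z(G)|>\varepsilon$ then $G$ has a tame frame.*

**Proof:** Start with no pivots, no heavy pairs, zero offset and $m=n^2$. Make the frame $m$-clean by Proposition 4.1, and stop if $m\le K$. Otherwise $\beta<m/24$ by Proposition 5.2, and Proposition 4.2 gives a frame with $\mu\le m/2$. Halve $m$ and repeat.

There are at most $2\ell$ rounds. Throughout them $h\le2\ell(1/\delta+3)\le3\ell^{11}$, so each round adds at most $35\ell^{11}$ pivots. At the end $\delta m\le\delta K=\eta^2$. ∎

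## 6 Expansion in a Tame Frame

Fix a tame frame. A function of $\lambda$ is *coarse* if it depends only on the label sets $\lambda(P)$, $P\in\mathcal P(S)$. By (R1), a sum over ordered residual edges $(u,v)$ of terms depending only on $\lambda u$ and the classes of $u$ and $v$ is coarse.

Modulo 1 the phase equals $\sum_u\deg(u)\phi(\lambda u)+\sum_{uv\in E(G)}w(\lambda u,\lambda v)$. The first sum is coarse. So is the sum of $w$ over all the pairs in a block. Up to a coarse function, the phase is therefore
$$\sum_{uv\in R}\pm w(\lambda u,\lambda v),$$
with the minus sign on the complemented blocks. We write this as $X+Y$. The sum $X$ takes the edges for which both labels are light and $|w|\le\eta$, and $Y$ takes the others. Let $X_0$ be $X$ minus its conditional mean given the label sets.

**Proposition 6.1** *Let $\Psi=\sum_{j<p}(2\pi\mathrm iX_0)^j/j!$. Then $\|e(X_0)-\Psi\|_2\le2^{-p}$.*

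**Proof:** The Taylor remainder is at most $(2\pi|X_0|)^p/p!$ in modulus, so it is enough to show that $\|X_0\|_{2p}\le p/40$.

Write $X=\frac12\sum_{u\ne v}\gamma_{uv}(\lambda u,\lambda v)$. Here $\gamma_{uv}(a,b)=\gamma_{vu}(b,a)$, $|\gamma_{uv}|\le\eta$ and $\gamma_{uv}^2\le W_{uv}$. For $uv\in R$ the function $\gamma_{uv}$ depends only on the two classes. Let $\gamma^\circ_{uv}$ be obtained from $\gamma_{uv}$ by centring it in each argument over $L$.

We first take independent uniform labels $\xi_u$, and apply (U) to $\tilde X=\frac12\sum\gamma^\circ_{uv}(\xi_u,\xi_v)$. We have
$$A_1^2\le K,\qquad A_3^2\le\max_{u,a}\big(2\sigma(u,a)+2\sigma(u)\big)\le4\eta^2,\qquad A_4\le4\eta.$$
For $A_2$ put $N_{uv}=\|\gamma_{uv}\|_2$, so that $\sum_uN_{uv}^2\le\sigma(v)$. For any real vector $y$,
$$\sum_u\Big(\sum_vN_{uv}y_v\Big)^2\le\sum_u\Big(\sum_{v\in R(u)}\sigma(v)\Big)\sum_{v:\sigma(v)>0}\frac{N_{uv}^2y_v^2}{\sigma(v)}\le\eta^2\|y\|_2^2.$$
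Thus $A_2\le\eta$, and $\|\tilde X\|_{2p}=O(\sqrt{pK}+p^2\eta)=O(\ell^{5/2})$.

We transfer this bound to labellings by a coupling in the spirit of Hoeffding [16]. Partition $V$ into the fibres of a uniformly random map $V\to L$. Choose a random representative of each fibre, and let $\rho u$ be the representative of the fibre containing $u$. If $\lambda$ is independent of $\rho$, the labels $\xi_u=\lambda\rho u$ are independent and uniform. Also $\Pr(\rho u=u)=1-(1-1/n)^n>0.63$.

For $u\ne v$ let $\zeta(x,y)=\Pr(\rho u=x,\ \rho v=y)$. This is constant on the ten orbits on $V\times V$ of the group fixing $u$ and $v$. It is therefore the sum of a function of $x$, a function of $y$, and multiples of the indicators of the diagonal and of the four points $(u,u)$, $(v,v)$, $(u,v)$, $(v,u)$. The coefficients do not depend on $u$ and $v$. With $x_0,y_0$ two further vertices, the last two coefficients are
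$$\alpha=\zeta(u,v)-\zeta(u,y_0)-\zeta(x_0,v)+\zeta(x_0,y_0)\ge0.26-\frac2{n-2}\ge\frac14,$$
$$\alpha'=\zeta(v,u)-\zeta(v,y_0)-\zeta(x_0,u)+\zeta(x_0,y_0)=\zeta(x_0,y_0)\le\frac1{(n-2)(n-3)}.$$
Three terms of $\alpha'$ vanish because $\rho^2=\rho$.

Now form $\mathbb E_\rho\tilde X$ by summing $\gamma^\circ_{uv}(\lambda x,\lambda y)$ against $\zeta$. The functions of one variable contribute nothing, since $\gamma^\circ_{uv}$ is centred. The diagonal and the points $(u,u)$ and $(v,v)$ contribute a coarse function. The point $(v,u)$ contributes at most $2\eta n^2\alpha'\le1$ in modulus. The point $(u,v)$ contributes $\alpha X$ plus a coarse function.

By Jensen's inequality there is thus a coarse function $B$ with $\|X-B\|_{2p}\le4(\|\tilde X\|_{2p}+1)$. Conditional expectation is a contraction, so
$$\|X_0\|_{2p}\le2\|X-B\|_{2p}=O(\ell^{5/2})\le p/40.\qquad∎$$

We turn to $Y$. Call an edge $uv$ *large* if $W_{uv}(\lambda u,\lambda v)>\eta^2$. Call a vertex *exceptional* if its label is heavy for it or it lies on a large edge, and let $\mathcal E$ be the set of exceptional vertices. For $U\subseteq V$ let $Y_U$ be the part of $Y$ coming from edges which meet $U$. Then $Y=Y_{\mathcal E}$. Define
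$$\Phi=\sum_{|U|\le t}1[U\subseteq\mathcal E]\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,e(Y_{U'}).$$

**Proposition 6.2** $\|e(Y)-\Phi\|_2\le2^{-t/4}$.

**Proof:** Without the restriction $|U|\le t$ the sum would equal $e(Y)$, by Möbius inversion. So the error is zero when $|\mathcal E|\le t$, and is always at most $3^{|\mathcal E|}$. Its mean square is at most $2^{-t}\,\mathbb E\,18^{|\mathcal E|}$.

A graph without isolated vertices has a spanning forest of stars, each with at least one leaf. Hence $\mathcal E$ can be partitioned into labelled *pieces* of two kinds. The first is a single heavy pair $(u,a)$. The second is a centre $(u,a)$ with a non-empty set of leaves $(v,b)$, each satisfying $W_{uv}(a,b)>\eta^2$. A given centre has at most $n\sigma(u,a)/\eta^2$ possible leaves.

A labelling takes prescribed values on $j$ vertices with probability at most $(n-j)!/n!\le(2.72/n)^j$. Summing over all collections of disjoint pieces, and using $18\cdot2.72<50$, we obtain
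$$\mathbb E\,18^{|\mathcal E|}\le\exp\Big(\sum_{\text{pieces}}(50/n)^{\text{size}}\Big)\le\exp\Big(50h+\frac{50}n\sum_{u,a}\big(\exp(50\sigma(u,a)/\eta^2)-1\big)\Big).$$
Since $\sigma(u,a)\le\eta^2$, the exponent is $O(h+\mu/\eta^2)=O(\ell^{11})$. The right hand side is therefore at most $2^{t/2}$. ∎

**Proof of Theorem 3.2:** In a tame frame the phase is congruent to $B+X_0+Y$, for a coarse function $B$. The last two propositions give
$$\big|Z(G)-\mathbb E\,e(B)\Psi\Phi\big|\le\|e(X_0)-\Psi\|_2+\|\Psi\|_2\|e(Y)-\Phi\|_2\le2^{-p}+2\cdot2^{-t/4}\le\varepsilon.\tag{4}$$
We must show that this approximation can be read from the census.

The *description* of a frame consists of the table of $S$, the offset, and the list of heavy labels for each class. Together with $\theta$ it determines $\sigma$, and hence whether the frame is tame. It defines a frame at every tuple, in any graph, which has that table. It also determines $B$ and the conditional mean of $X$ as functions of the label sets. For the conditional mean, we sum over all the pairs in each block and multiply by the density of $R$ there.

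Write $X_0$ as a sum over $V^2$, sharing the conditional mean equally among the terms. Then $\Psi$ is a sum over tuples of fewer than $2p$ vertices, and $\Phi$ is a sum over tuples of at most $t$ vertices. Since $|S|+2p+t\le k$, we may pad the tuples to a common length, dividing by powers of $n$, and obtain
$$e(B)\Psi\Phi=\sum_{T\in V^{k-|S|}}F_T(\lambda),\qquad|F_T|\le n^{O(k)}.$$
Apart from coarse functions, $F_T$ involves only the labels of the vertices $u$ of $T$ and the labels of their residual neighbours, class by class. In $\mathcal P(S,T)$ each such $u$ is a singleton and $R(u)$ is a union of classes, which the table identifies. So $F_T$ is computed by one fixed rule from $\theta$, the description, the table of $(S,T)$ and the label sets of the classes of $\mathcal P(S,T)$. The rule takes time polynomial in $n^k$, the length of $\theta$ and the number of digits required.

These label sets form a uniformly random ordered partition of $L$, with part sizes given by the table. Hence, for a fixed description, $\mathbb EF_T$ depends only on the table of $(S,T)$. Now average (4) over all tuples $S$ having the table $\tau$ of the description. We find that $Z(G)$ is within $\varepsilon$ of
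$$\frac1{\#\{S:\ S\text{ has table }\tau\}}\sum_{(S,T):\ S\text{ has table }\tau}\mathbb EF_T.\tag{5}$$
This quantity depends only on $\theta$, the description and the $k$-census.

(i) If $|Z(G)|$ and $|Z(H)|$ are both at most $\varepsilon$ there is nothing to prove. Otherwise one of the graphs has a tame frame, by Corollary 5.1. Its table occurs in both graphs, and $Z(G)$ and $Z(H)$ are both within $\varepsilon$ of the same number (5).

(ii) The description produced in Corollary 5.1 can be recomputed from the table of the final tuple $S$, the number of pivots added at each step, and the anchors. Indeed the offsets are given by the anchors, and the heavy pairs added in Proposition 4.1 are given by the current description and $m$. There are $n^{O(k)}$ possibilities for these data with a table occurring in the census, and the algorithm tries them all. If none yields a tame description then $|Z(G)|\le\varepsilon$, and it outputs 0. Otherwise it takes a tame description and estimates (5) to within $\varepsilon$ by sampling ordered partitions of $L$. Since there are $n^{O(k)}$ terms, each bounded by $n^{O(k)}$, and $1/\varepsilon\le2^\ell$, it needs only $n^{O(k)}$ samples. ∎

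## 7 Application and Limits

We call two graphs *$r$-equivalent* if Duplicator wins Hella's bijective game [15] on them with $r$ pebble pairs. This is the same as agreement on all sentences of counting logic with $r$ variables. Colour refinement corresponds to two variables, so $(k+2)$-equivalent graphs have the same $k$-census (see [6, 19]). The next proposition is the support argument of [3, 8], which we repeat for real weights.

**Proposition 7.1** *Let $n\ge10$ and $2\le r\le n/4$. A Symmetry Network with fewer than $\binom nr$ nodes gives the same output on $2r$-equivalent graphs, whatever its activation function.*

**Proof:** By [10, Theorem 5.2A], each node $j$ has a tuple $s_j$ of at most $r$ labels such that the group $\Gamma_j$ of even permutations fixing $s_j$ fixes $j$. For an input we take its own pair, and for an output the empty tuple. We claim that for even $\alpha,\alpha'$, node $j$ has the same activation on $\alpha G$ and $\alpha'H$ whenever $(\alpha^{-1}s_j,\alpha'^{-1}s_j)$ is a winning position for Duplicator. This is clear for inputs.

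For the induction step, consider a $\Gamma_j$-orbit of nodes feeding $j$, and let $i$ belong to it. The weight is constant on the orbit. The mean activation of the orbit on $\alpha G$ is the mean activation of $i$ on $\gamma^{-1}\alpha G$, over $\gamma\in\Gamma_j$. The tuple $\alpha^{-1}\gamma s_i$ is uniform among the placements of $s_i$ compatible with the placement of $s_j$. Duplicator's bijections match these placements in $G$ and $H$ into winning positions, so the two means agree by induction. ∎

**Example 7.1** *A parity graph is a graph satisfying the following conditions.*

*(a) Every vertex has degree 3 or 5. Each vertex of degree 5 has exactly one neighbour of degree 5, with which it forms a couple. Each vertex of degree 3 has its neighbours in three different couples.*

*(b) For each vertex of degree 3 there are exactly four such vertices, itself included, attached to the same three couples. Any two of the four have exactly one common neighbour. We call these four vertices a gadget.*

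Pick one vertex from each couple, and call a gadget *satisfied* if one of its vertices is adjacent to three picked vertices. The four neighbourhoods in a gadget form a parity class in $\{0,1\}^3$, and each couple meets exactly two gadgets. Changing one pick therefore changes the status of exactly two gadgets. So the parity of the number of satisfied gadgets is an isomorphism invariant, and we call the graph *even* or *odd* accordingly.

This is a standard form of the construction of Cai, Fürer and Immerman [6], with gadgets and couples corresponding to the vertices and edges of a cubic graph. Taking cubic expanders gives, for infinitely many $n$, an even graph $G_n$ and an odd graph $H_n$ which are $\Omega(n)$-equivalent.

**Corollary 7.1** *Every shallow network $g$ of norm 1 satisfies $|\bar g(G_n)-\bar g(H_n)|\le\exp(-\Omega(n^{1/13}))$.*

**Proof:** The two graphs have the same $k$-census for some $k=\Omega(n)$. Apply Theorem 3.1(i). ∎

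Example 6.1 of [21] achieves perfect discriminability with one hidden node for each group element. With a monotonic activation in $[0,1]$ and output weights $1/n!$, it computes $\bar g$ for a single hidden node $g$. The corollary shows that on these graphs its discriminability rests on exponentially small differences, for every choice of the hidden weights. Estimating the output by sampling hidden nodes therefore cannot give the probabilistic isomorphism test sought in [21].

We finish by showing that Corollary 3.1 cannot be extended to a second hidden layer, nor improved to a polynomial bound.

**Proposition 7.2** *The property of being an even parity graph is computed by a threshold network with two hidden layers, polynomial size and polynomially bounded integer weights. For infinitely many $n$, every Symmetry Network computing it has $2^{\Omega(n)}$ nodes.*

**Proof:** Pick the smaller label in each couple. Call a vertex *legal* if all degrees within distance 4 of it are at most 5, and conditions (a) and (b) hold at it. Call it *marked* if it is legal, has degree 3 and is adjacent to three picked vertices. Both properties are determined by the labelled neighbourhoods of the vertices within distance 4. With degrees at most 5 there are $n^{O(1)}$ such configurations. Each is a conjunction of inputs and negated inputs, and so is recognised by one threshold node. These nodes form the first hidden layer.

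The integer $I=(n+1)\cdot\#\text{legal}+\#\text{marked}$ is a weighted sum of these nodes, and is at most $n^2+2n$. The graph is an even parity graph exactly when all vertices are legal and an even number are marked, which is a function of $I$. The second layer tests $I\ge i$ for each $i$, and the output node takes a signed sum of the tests. The lower bound follows from Proposition 7.1 applied to $G_n$ and $H_n$. ∎

**Proposition 7.3** *For infinitely many $n$ there are two isomorphism classes which are separated by a shallow network of size and norm $O(n^3)$, while every Symmetry Network distinguishing them has $n^{\Omega(\log n/\log\log n)}$ nodes.*

**Proof:** Take an even and an odd graph from the family above and attach a pendant vertex to every vertex. This gives non-isomorphic graphs $G_0$ and $H_0$, on $m$ vertices say, in which no two vertices have the same neighbourhood. Replace each vertex by $m^{m-1}$ non-adjacent copies, to obtain graphs $G$ and $H$ on $n=m^m$ vertices. Duplicator's bijections lift through both operations, so $G$ and $H$ are $\Omega(m)$-equivalent. Proposition 7.1 gives the lower bound.

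One threshold node can test whether a given sequence of $m$ labels induces $G_0$, in that order. No such test succeeds on a copy of $H$. The labels would have to be copies of $m$ different vertices, and this would make $G_0$ and $H_0$ isomorphic. On any copy of $G$ a random sequence succeeds with probability at least $m^{-m}=1/n$. Since $n!\,(1-1/n)^{n^3}<1$, some $n^3$ tests between them detect every copy of $G$. Let $g$ be twice their sum, less 1. ∎

## 8 Conclusions

For graph recognition, the second half of the Group Invariance Theorem holds at quasi-polynomial cost with one hidden layer, and fails exponentially with two. A shallow network with an inverse polynomial margin cannot use the numbering of the vertices to make any invariant distinction beyond those of the Weisfeiler–Leman test of polylogarithmic dimension. Conversely, any graph property which requires dimension $n^{\Omega(1)}$ requires shallow networks of norm $\exp(n^{\Omega(1)})$.

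Several questions are left open. For polynomial norm, the logarithm of the cost of symmetry lies between the orders $\log^2n/\log\log n$ and $\log^{14}n$, and we have not tried to optimise the upper exponent. We do not know whether the Symmetry Network can be given bounded depth. Our proof uses the fact that the phase is a sum over pairs, so hypergraphs would need a new cancellation argument. Finally, one may ask whether the norm can be replaced by the number of hidden threshold nodes, with no condition on the margin. By Proposition 7.2, this would give lower bounds of the form $\exp(n^{\Omega(1)})$ for depth two threshold circuits with unrestricted weights.
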